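# Safety after Anonymous Announcements Needs Exponential Arity with Four or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ågotnes, Galimullin, Satoh and Tojo introduced pseudo-anonymous announcements and a fixpoint modality for safety, and looked for static languages to which anonymous announcements reduce. We determine how many arguments the modalities of such a language need when the two operators are used together. With at least four agents, some formula with $n\ge 2$ nested announcements requires a modality with at least $2^{n-1}$ arguments. This holds already on finite models, for arbitrary bisimulation-invariant modalities, and even if all of propositional dynamic logic (PDL) is available as well. On countable models, bisimulation invariance can be dropped. In particular, no finite set of modalities is enough. The bound is optimal up to a factor linear in the number of agents, and with at most three agents PDL suffices. We also show that safe announcements alone can be eliminated using one binary modality. With four or more agents they cannot be eliminated using the safety modality itself, contrary to a claim in the original paper.

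## 1 Introduction

Suppose that a few unsigned posts have appeared on a message board, and you wonder whether you could add one more without being recognised. The answer depends on what the other users know after the earlier posts. Can it be stated directly in terms of what they knew before?

In dynamic epistemic logic the usual answer is yes, provided that the static language is rich enough. Public announcements can be eliminated from epistemic logic [9]. In the presence of common knowledge they cannot [4], but one new binary modality, relativised common knowledge, repairs this [5]. For arbitrary action models with common knowledge, *propositional dynamic logic* (PDL) is enough [4, 5].

Ågotnes, Galimullin, Satoh and Tojo [1] take up this question for anonymous communication. Their *pseudo-anonymous* announcement $\phi\dagger$ is an unsigned post by some agent who knows $\phi$. Their *safety* modality $\blacktriangle\phi$ is a greatest fixpoint, saying that at least three agents know that $\phi$ is true and safe. A *safe* announcement $\phi\ddagger$ is an unsigned post by an agent who knows $\blacktriangle\phi$. They show that pseudo-anonymous announcements add no expressive power to epistemic logic, and they state that safe announcements add none to epistemic logic with safety. One would therefore hope that a few more modalities would cover the logic with both kinds of announcements.

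In this paper we show that no finite number of modalities does, as soon as there are four agents. For each $r\ge1$ we give a formula $\Phi_r$ saying that $q$ can be unsafe after $r+1$ particular pseudo-anonymous announcements. Even on finite models, $\Phi_r$ cannot be expressed by bisimulation-invariant modalities with fewer than $2^r$ arguments (Theorem 1). These modalities need not be monotone, computable or definable in any logic. The result still holds if we add all modalities, of any arity, that depend only on the labelled paths leaving a state, and hence all of PDL. On countable models it also covers modalities that are not bisimulation invariant, such as distributed knowledge (Theorem 2).

The bound is close to exact. The formula $\Phi_r$ has $2^r+2$ variables, so it is itself a modality of arity $2^r+2$. For a set $N$ of agents, we show that arity $|N|\,2^{n+1}$ suffices for all formulas with $n$ nested announcements. The required arity is therefore $\Theta(2^n)$ for each fixed $N$ with at least four agents. With at most three agents, PDL suffices.

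The closest earlier lower bounds come from temporal logic. Rabinovich and Maoz [11] showed that CTL\* has no finite basis, and Rabinovich [10] proved an arity hierarchy for temporal modalities in the setting of monadic logic. Arity hierarchies for generalised quantifiers are due to Hella [6]. The temporal results concern directed trees. Here the relations are equivalences, so a modality can also look backwards. Moreover, path modalities of all arities are allowed, and the hard property has to be produced by one fixed kind of update.

We borrow two ideas. That anonymous broadcast can create private information is known from cryptography [2, 7]. Our models adapt a conjunction gadget from lower bounds for bisimilarity, also known as Defender's forcing [3, 8].

Section 2 fixes the languages. In Section 3 we show how unsigned posts can split an agent's information. Section 4 contains the lower and upper bounds. In Section 5 we treat safe announcements alone and give a counterexample to [1, Corollary 2]. Section 6 lists some open problems.

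## 2 Background

Let $N$ be a finite set of agents and $P$ a countably infinite set of variables. A *frame* $F=(S,\sim)$ consists of a set of states and an equivalence relation $\sim_i$ for each agent. A *model* $M=(S,\sim,V)$ adds a valuation. We write $[s]_i$ for the $i$-class of $s$. Bisimulations are defined as usual.

**Definition 1.** A set $T$ of states is *stable* if for every $s\in T$ there are at least three agents $i$ with $[s]_i\subseteq T$.

Unions of stable sets are stable. The stable sets of $\phi$-states are exactly the post-fixed points used in [1] to define $\blacktriangle\phi$, so the following is the semantics of [1].

**Definition 2.** The language $\mathcal L_{\dagger\blacktriangle}$ is given by
$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid K_i\phi\mid\blacktriangle\phi\mid[\phi\dagger]\phi .$$
Variables, Boolean connectives and $K_i$ have their usual meaning. Further:

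- $M,s\models\blacktriangle\phi$ iff $s$ belongs to a stable set of $\phi$-states.
- $M,s\models[\phi\dagger]\psi$ iff $M^{\phi\dagger},(s,j)\models\psi$ for every agent $j$ with $M,s\models K_j\phi$.

The states of $M^{\phi\dagger}$ are the pairs $(s,j)$ with $M,s\models K_j\phi$, and they inherit the valuation of $s$. We have $(s,j)\sim_i(s',j')$ iff $s\sim_i s'$ and $(j=i\Leftrightarrow j'=i)$.

The duals are written $\hat K_i$ and $\langle\phi\dagger\rangle$. The safe announcement $[\phi\ddagger]\psi$ abbreviates $[(\blacktriangle\phi)\dagger]\psi$. The language $\mathcal L_{\ddagger\blacktriangle}$ is the fragment in which all announcements are safe ones, and $\mathcal L_\blacktriangle$ is the fragment without announcements.

The *announcement depth* $\mathrm{ad}$ is $0$ for variables, and $\mathrm{ad}([\phi\dagger]\psi)=\max(\mathrm{ad}(\phi),1+\mathrm{ad}(\psi))$. For any other formula it is the maximum over the immediate subformulas.

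After $t$ announcements, a state can be written as $(s,u)$, where the word $u\in N^t$ lists the announcers. Let $\mathrm{own}_i(u)=\{\tau:u_\tau=i\}$. Then
$$(s,u)\sim_i(s',u')\quad\text{iff}\quad s\sim_i s'\ \text{ and }\ \mathrm{own}_i(u)=\mathrm{own}_i(u').\tag{1}$$

A *homomorphism* is a map between models that preserves every relation $\sim_i$ and the truth value of every variable.

**Lemma 1.** Formulas of $\mathcal L_{\dagger\blacktriangle}$ are bisimulation invariant. For a variable $q$, homomorphisms preserve the truth of $\neg\blacktriangle q$.

**Proof:** The image of a stable set under a bisimulation is stable, by the back condition. A bisimulation that respects $\phi$ lifts to the updates by $\phi\dagger$: link $(s,j)$ to $(s',j)$ whenever $s$ is linked to $s'$. The first claim follows by induction. For the second, the preimage of a stable set of $q$-states under a homomorphism is a stable set of $q$-states. $\square$

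We now describe the static languages to which we want to reduce.

**Definition 3.** A *$k$-ary modality* $\nabla$ assigns a set $\nabla_F(X_1,\dots,X_k)$ of states to every frame $F$ and all sets of states $X_1,\dots,X_k$, in a way that respects isomorphisms. It is *bisimulation invariant* if membership in this set is preserved by bisimulations, when $X_1,\dots,X_k$ are read as the only variables.

A *colouring* is a function on states. The sets $X_1,\dots,X_k$ determine a colouring $\kappa$ with values in $\{0,1\}^k$. A *path* is a finite or infinite sequence $s_0\,i_1\,s_1\,i_2\cdots$ with $s_{j-1}\sim_{i_j}s_j$. Its *trace* is $\kappa(s_0)\,i_1\,\kappa(s_1)\,i_2\cdots$.

**Definition 4.** A *path modality* is a modality for which membership of a state $s$ is determined by the set of traces of paths from $s$. The language $\mathcal S_k$ is built from variables by Boolean connectives, all bisimulation-invariant modalities of arity at most $k$, and all path modalities of any arity.

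Path modalities are bisimulation invariant. They include $K_i$, common knowledge and the path quantifiers of CTL\*. A PDL formula $[\alpha]\phi$ is a path modality applied to $\phi$ and to the tests of $\alpha$. So every $\mathcal S_k$ contains PDL.

## 3 Private Channels from Anonymous Posts

From here to the end of Section 4.3, we fix $r\ge1$ and four distinct agents $a,b,c,d$. Any other agent is a *bystander*.

An agent always knows which posts are her own. Suppose that $r$ posts appear, each of which could have come from $a$ or from $d$. Then every $a$-class falls into $2^r$ pieces, while the classes of $b$ and $c$ stay in one piece. We will use one more post to choose which states remain in which pieces.

Call the subsets of $\{1,\dots,r\}$ *channels*, and let $m=2^r$ be their number. We use the variables $q$, $o$, and $p_e$ for each channel $e$. A *label* is a set of channels, so there are $2^m$ labels. The label of a state $s$ is $\lambda(s)=\{e:s\in V(p_e)\}$.

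**Definition 5.** A model $M$ is *plain* if $o$ is false everywhere, $\sim_d$ is the identity, and the relations of the bystanders are universal. From a plain model we build two others.

- The *split model* $M^{\mathrm{sp}}$ has the states $(s,e)$ with $e\in\lambda(s)$, which inherit the valuation of $s$. We have $(s,e)\sim_i(s',e')$ iff $s\sim_i s'$ and, in case $i\in\{a,d\}$, also $e=e'$.
- The *padded model* $M^+$ has the *old* states of $M$ and a new state $\mathrm{pad}(X,t)$ for each class $X$ of $a$, $b$ or $c$ and each $1\le t\le r$. Classes of different agents count as different.
  - The state $\mathrm{pad}(X,t)$ joins the class $X$.
  - For each $i\in\{a,b,c,d\}$ and each $t$, the states $\mathrm{pad}(X,t)$ with $X$ not an $i$-class form one new $i$-class $G_{i,t}$. The relations of the bystanders remain universal.
  - The variables true at $\mathrm{pad}(X,t)$ are $o$ and $p_{\{t\}}$, together with $q$ if $X$ is an $a$-class.

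We call $\mathrm{pad}(X,t)$ a *$t$-witness* if $X$ is an $a$-class, and a *$t$-blocker* otherwise. The $t$-witnesses are defined by $\omega_t=o\wedge q\wedge p_{\{t\}}$. Put
$$\begin{aligned}
\theta_t&=\neg(o\wedge\neg q\wedge p_{\{t\}}),\\
\theta&=\neg o\wedge\bigvee_{e}\Big(p_e\wedge\bigwedge_{t\in e}\hat K_a\omega_t\wedge\bigwedge_{t\notin e}\neg\hat K_a\omega_t\Big),\\
\Phi_r&=\langle\theta_1\dagger\rangle\cdots\langle\theta_r\dagger\rangle\langle\theta\dagger\rangle\,\neg\blacktriangle q .
\end{aligned}$$
Thus $\theta_t$ is false exactly at the $t$-blockers. The blockers ensure that only $a$ and $d$ can post at old states, and the witnesses record which posts were made by $a$.

**Lemma 2.** Let $M$ be plain and let $s$ be a state of $M$. Then $M^+,s\models\Phi_r$ iff $M^{\mathrm{sp}},(s,e)\models\neg\blacktriangle q$ for some $e\in\lambda(s)$.

**Proof:** Let $U_t$ be the result of updating $M^+$ by $\theta_1\dagger,\dots,\theta_t\dagger$. We claim that, for all states $x$ of $M^+$ and all $u\in N^t$,
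$$(x,u)\text{ is a state of }U_t\quad\text{iff}\quad M^+,x\models K_{u_\tau}\theta_\tau\text{ for all }\tau\le t.$$
For the induction step, we must show that $K_i\theta_t$ holds at a state $(x,u)$ of $U_{t-1}$ iff it holds at $x$ in $M^+$. From right to left this is clear, since $\theta_t$ is Boolean.

Conversely, let $y\sim_i x$ be a $t$-blocker. Its $a$-class is $G_{a,t}$ and its $d$-class is $G_{d,t}$, so both $a$ and $d$ know $\theta_\tau$ at $y$ for all $\tau<t$. Let $u'_\tau=i$ when $u_\tau=i$, and otherwise choose $u'_\tau\in\{a,d\}\setminus\{i\}$. By the induction hypothesis, $(y,u')$ is a state of $U_{t-1}$. It falsifies $\theta_t$, and it is $i$-related to $(x,u)$ by (1). This proves the claim.

At an old state, exactly $a$ and $d$ know $\theta_t$. So the copies of an old state $x$ in $U_r$ are the pairs $(x,u)$ with $u\in\{a,d\}^r$. We write such a copy as $(x,e)$, where $e=\mathrm{own}_a(u)$. Its $d$-class is a singleton.

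At a $t$-witness, both $a$ and $d$ know $\theta_\tau$ for $\tau\neq t$. Only $a$ knows $\theta_t$ there, because $G_{b,t}$, $G_{c,t}$, $G_{d,t}$ and the classes of the bystanders all contain $t$-blockers. Hence a $t$-witness has a copy with $\mathrm{own}_a(u)=e$ iff $t\in e$. It follows that $\hat K_a\omega_t$ holds at $(x,e)$ iff $t\in e$.

So $\theta$ holds in $U_r$ exactly at the states $(x,e)$ with $x$ old and $e\in\lambda(x)$, and $d$ knows $\theta$ at all of them. By (1), the submodel on these states is $M^{\mathrm{sp}}$. The map $((x,e),i)\mapsto(x,e)$ is a homomorphism from $U_r^{\theta\dagger}$ to $M^{\mathrm{sp}}$. The map $(x,e)\mapsto((x,e),d)$ is a homomorphism in the other direction. The result follows from Lemma 1. $\square$

## 4 The Arity of Safety

### 4.1 The Models

We build a finite plain model $M_H$ with levels $0,\dots,H$ and two *hubs* on each level. In the split model, one hub on each level is safe and the other is not. This difference is passed from each level to the next in such a way that it is lost if any two labels are confused.

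A *probe* is a pair $(J,f)$ where $J$ is a label and $f\in J$. Let $w$ be the number of probes, and let $z=2wm$. Fix a list $(j_1,e_1),\dots,(j_z,e_z)$ in which every pair of a number in $\{1,\dots,w\}$ and a channel occurs twice. We use the following objects.

- A *hub* is a pair $(\ell,h)$, with level $0\le\ell\le H$ and $h\in\{0,1\}$.
- A *gate* is a triple $(\ell,\pi,\beta)$, with level $1\le\ell\le H$, a probe $\pi$ and a *bit* $\beta\in\{0,1\}$.
- A *selection* of level $\ell$ is a list $\sigma=(\sigma_1,\dots,\sigma_w)$ of gates of level $\ell$, in any order, with exactly one gate for each probe. It is *full* if all its gates have bit $1$.
- A *chain* of level $\ell$ is a pair $(\sigma,h)$ of a selection of level $\ell$ and $h\in\{0,1\}$, where we require $h=1$ if $\sigma$ is full.

**Definition 6.** The $a$-classes of the plain model $M_H$ are named $A$, and $A_g$ for each gate $g$. Each hub $(\ell,h)$ has a $b$-class $B_{\ell,h}$ and a $c$-class $C_{\ell,h}$.

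Each chain $\gamma=(\sigma,h)$ of level $\ell$ has *inner links* $D_{\gamma,1},\dots,D_{\gamma,z-1}$. These are $c$-classes for odd indices and $b$-classes for even ones. Its two outer links are $D_{\gamma,0}=B_{0,1}$ and $D_{\gamma,z}=B_{\ell,h}$.

The states are listed below. Here $g$ and $\gamma=(\sigma,h)$ have level $\ell$, $L$ is a label, and $1\le x\le z$.

| State | Label | $a$-class | $b$- and $c$-classes |
|---|---|---|---|
| hub state $v(\ell,h)$ | $\{e_1\}$ | $A$ | $B_{\ell,h}$ and $C_{\ell,h}$ |
| input $\mathrm{in}(g,L,h)$ | $L$ | $A_g$ | $B_{\ell-1,h}$ and $C_{\ell-1,h}$ |
| chain state $y(\gamma,x)$ | $\{e_x\}$ | $A_{\sigma_{j_x}}$ | $D_{\gamma,x-1}$ and $D_{\gamma,x}$ |

For $g=(\ell,(J,f),\beta)$, the input $\mathrm{in}(g,L,h)$ is present iff
$$h=0,\qquad\text{or}\qquad f\notin L,\qquad\text{or}\qquad \beta=1\text{ and }L=J.$$
The variable $q$ is false only at $v(0,1)$. Variables not occurring in $\Phi_r$ are false everywhere.

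Three features of this model will matter:

- The two gates with the same level and the same probe $(J,f)$ differ in a single input, the one with label $J$ and $h=1$.
- The hub $(\ell,1)$ has a chain for every selection, while $(\ell,0)$ lacks the full ones.
- In the split model, a chain acts as a conjunction over all channels of all its gates.

**Lemma 3.** $M_H^+,v(\ell,h)\models\Phi_r$ iff $h=1$.

**Proof:** By Lemma 2 we can work in $M_H^{\mathrm{sp}}$. Hub states and chain states have one copy each, and we keep their names. Call a state *unsafe* if it falsifies $\blacktriangle q$, and a class *tainted* if it contains an unsafe state.

*The states $v(\ell,1)$ are unsafe.* The state $v(0,1)$ falsifies $q$. So $A$, $B_{0,1}$ and the classes of all bystanders are tainted. Since the safe states form a stable set, a state is therefore unsafe whenever two of its classes for $a,b,c$ are tainted.

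Suppose that $v(\ell-1,1)$ is unsafe. Then so are all copies of the inputs $\mathrm{in}(g,L,1)$ of level $\ell$. If $g$ has probe $(J,f)$ and bit $1$, then for every channel $e$ it has such an input with $e\in L$: take $L=J$ if $e=f$, and $L=\{e\}$ otherwise.

Hence, on a chain $\gamma$ of level $\ell$ with a full selection, every state has a tainted $a$-class. Starting from the tainted link $D_{\gamma,0}$, we find in turn that $y(\gamma,1),\dots,y(\gamma,z)$ are unsafe. Now $B_{\ell,1}$ and $A$ are tainted, so $v(\ell,1)$ is unsafe.

*The states $v(\ell,0)$ are safe.* Call a chain state $y((\sigma,h),x)$ a *stop* if the gate $\sigma_{j_x}$ has bit $0$ and a probe of the form $(J,e_x)$. A chain whose selection is not full has at least two stops, because every pair occurs twice in our list. Let $T$ consist of:

- all states $v(\ell,0)$ and all copies of the inputs $\mathrm{in}(g,L,0)$;
- a segment of each chain $(\sigma,h)$ with $\sigma$ not full, running from the first stop to the last stop if $h=1$, and from the first stop to the end of the chain if $h=0$.

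All states of $T$ satisfy $q$, and $d$-classes are singletons. It remains to find, for each state of $T$, two further classes contained in $T$.

The classes $B_{\ell,0}$ and $C_{\ell,0}$ are contained in $T$. This settles the hub states and the inputs.

The $a$-class of a stop consists of stops and of copies of inputs $\mathrm{in}(g,L,h)$, where $g$ has bit $0$ and a probe $(J,f)$ with $f\in L$. Such inputs have $h=0$, so this class is contained in $T$. The first state of a segment can thus use its $a$-class and its following link. An interior state uses both its links. The last state uses its preceding link, together with its $a$-class if $h=1$ and with $B_{\ell,0}$ if $h=0$. So $T$ is stable. $\square$

### 4.2 Blind Sets

We now show that a modality of small arity can carry the difference between the hubs upwards by only one level.

Each old state has the *level* of the hub, gate or chain in its name. So do the classes $A_g$, $B_{\ell,h}$, $C_{\ell,h}$ and the inner links. The class $A$ has level $0$, and $\mathrm{pad}(X,t)$ has the level of $X$.

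**Definition 7.** Two of these classes have the *same shape* if they have the same letter and level and, for inner links, the same index. Two states of the same level have the *same shape* if they are

- both hub states,
- both inputs with the same label,
- both chain states with the same index $x$, or
- $\mathrm{pad}(X,t)$ and $\mathrm{pad}(X',t)$, with $X$ and $X'$ of the same shape.

A set of states or a colouring is *$\delta$-blind* if it does not separate any two states of the same shape whose level is greater than $\delta$.

The extension of every variable is $0$-blind, and the $\delta$-blind sets are closed under Boolean operations.

Fix $0\le\delta<H$ and a probe $\pi=(J,f)$, and let $g_\beta=(\delta+1,\pi,\beta)$. Let $M^\pi$ be $M_H^+$ with one additional input $s^*=\mathrm{in}(g_0,J,1)$. It is placed according to the table and has a singleton $d$-class. Let $\equiv$ be the least equivalence relation that identifies

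- the two hubs of each level greater than $\delta$,
- the gates $g_0$ and $g_1$,
- any two gates of the same level greater than $\delta+1$, and
- any two chains of the same level greater than $\delta$ whose selections are equivalent entry by entry.

We transfer $\equiv$ to classes through their names. Thus equivalent gates have equivalent $a$-classes, equivalent hubs have equivalent $b$-classes and equivalent $c$-classes, and $D_{\gamma,x}\equiv D_{\gamma',x}$ if $\gamma\equiv\gamma'$. For outer links this last rule adds nothing to the rule for hubs. The classes $A$ and $G_{i,t}$ are equivalent only to themselves.

**Lemma 4 (Collapse).** Let $\kappa$ be a $\delta$-blind colouring of $M_H^+$ or of $M^\pi$, in which $\mathrm{in}(g_1,J,1)$ has the same colour as some input $\mathrm{in}(g_0,L,1)$. Define
$$s\,Z\,s'\quad\text{iff}\quad\kappa(s)=\kappa(s')\ \text{ and }\ [s]_i\equiv[s']_i\text{ for }i=a,b,c.$$
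Then the equivalence relation $Z$ is a bisimulation of the coloured frame with itself. It links any two states of the same shape whose level is greater than $\delta+1$.

**Proof:** The last statement follows from the table and the definition of $\equiv$. We also have
$$y(\gamma,x)\;Z\;y(\gamma',x)\qquad\text{whenever }\gamma\equiv\gamma'.\tag{2}$$

Forth and back are trivial for bystanders. They hold for $d$ because linked states are either both old, with singleton $d$-classes, or lie in the same class $G_{d,t}$.

For $a,b,c$, it suffices to take two distinct equivalent classes $X,X'$ and to find, for each state of $X$, a $Z$-partner in $X'$. All states in such classes have level greater than $\delta$, so equal shapes give equal colours. The partner of $\mathrm{pad}(X,t)$ is $\mathrm{pad}(X',t)$. For old states there are three cases.

*Inner links.* Here (2) provides the partners.

*Gate classes $A_g$ and $A_{g'}$.* Consider a chain state $y((\sigma,h),x)$ with $\sigma_{j_x}=g$. There is a selection $\sigma'$, equivalent to $\sigma$ entry by entry, with $\sigma'_{j_x}=g'$. On level $\delta+1$ we replace $g$ by $g'$, and on higher levels any selection with $g'$ in that place will do. By (2), $y((\sigma',1),x)$ is a partner.

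Now consider an input $\mathrm{in}(g,L,h)$. Above level $\delta+1$, a partner is $\mathrm{in}(g',L,0)$, because the two hubs one level down are equivalent. On level $\delta+1$, a partner is $\mathrm{in}(g',L,h)$ if that input is present. It can be absent only when the given input is $\mathrm{in}(g_1,J,1)$, and then the assumption on $\kappa$ supplies a partner.

*Classes of the hubs $(\ell,h)$ and $(\ell,h')$.* The partner of $v(\ell,h)$ is $v(\ell,h')$.

For a last chain state $y((\sigma,h),z)$, obtain $\sigma'$ from $\sigma$ by setting the bit of the gate with probe $\pi$ to $0$. Then $\sigma'$ is not full, so $(\sigma',h')$ is a chain. It is equivalent to $(\sigma,h)$, and (2) applies.

Finally, consider an input $\mathrm{in}(g,L,h)$ of level $\ell+1$. All gates of that level are equivalent, so any input $\mathrm{in}(g',L,h')$ of that level is a partner. One exists: take $g'$ with bit $1$ and a probe of the form $(L,e)$, or any $g'$ if $L=\emptyset$. $\square$

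**Lemma 5.** Let $X_1,\dots,X_k$ be $\delta$-blind sets in $M_H^+$. Suppose that $\nabla$ is bisimulation invariant with $k<m$, or that $\nabla$ is a path modality. Then $\nabla(X_1,\dots,X_k)$ is $(\delta+1)$-blind.

**Proof:** We may assume that $\delta+1<H$, since otherwise there is nothing to show.

*Small arity.* Colour the states by $X_1,\dots,X_k$. The colour of an input of level $\delta+1$ depends only on its label. There are $2^m$ labels and at most $2^k<2^m$ colours, so two different labels $J$ and $L$ get the same colour. Name them so that there is a channel $f\in J\setminus L$, and take $\pi=(J,f)$. The input $\mathrm{in}(g_0,L,1)$ is present, so Lemma 4 applies to $M_H^+$. By bisimulation invariance, $\nabla(X_1,\dots,X_k)$ is a union of $Z$-classes, and so it is $(\delta+1)$-blind.

*Path modalities.* Let $s_0$ and $s_0'$ have the same shape and level greater than $\delta+1$. Let $\kappa$ be the finest $\delta$-blind colouring. By symmetry, it suffices to match each path $s_0\,i_1\,s_1\cdots$ by a path from $s_0'$ with the same $\kappa$-trace.

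Call a step *critical* if it is a $b$-step within $B_{\delta,1}$ or a $c$-step within $C_{\delta,1}$. Let the first critical step, if there is one, lead from $s_j$ to $s_{j+1}$. Choose a probe $\pi=(J,f)$ such that $s_j$ is not an input with label $J$. This is possible because $m\ge2$. If there is no critical step, choose any probe.

Extend $\kappa$ to $M^\pi$ by colouring $s^*$ according to its shape. Then Lemma 4 applies to $M^\pi$. It gives a path $s'_0\,i_1\,s'_1\cdots$ in $M^\pi$ that is $Z$-related to the given path, state by state. Cut it off at $s'_j$ if there is a critical step. None of its remaining steps is critical, because $B_{\delta,1}$ and $C_{\delta,1}$ are equivalent only to themselves.

Every step involving $s^*$ is therefore an $a$-step, a step of a bystander, or a $d$-step from $s^*$ to itself. Replace all occurrences of $s^*$ by $\mathrm{in}(g_0,J,0)$, which has the same colour and the same $a$-class. The result is a path in $M_H^+$ with an unchanged trace.

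If there is no critical step, we are done. Otherwise $s'_j\ne s^*$ by the choice of $J$, so $s'_j$ has not been replaced. It lies in the same $i_{j+1}$-class as $s_j$, so we can continue with $s_{j+1},s_{j+2},\dots$ $\square$

### 4.3 Lower Bound

We can now prove the main result.

**Theorem 1.** Let $|N|\ge4$ and $r\ge1$. No formula of $\mathcal S_{2^r-1}$ is equivalent to $\Phi_r$ on all finite models.

**Proof:** Let $\psi\in\mathcal S_{2^r-1}$, and let $\delta$ be the nesting depth of its modalities. Put $H=\delta+1$. By Lemma 5 and induction, the extension of $\psi$ in $M_H^+$ is $\delta$-blind. So $\psi$ has the same value at $v(H,0)$ and $v(H,1)$. By Lemma 3, $\Phi_r$ does not. $\square$

If we allow countable models, a standard unravelling removes the assumption of bisimulation invariance.

**Theorem 2.** Let $|N|\ge4$ and $r\ge1$. No formula built from variables, Boolean connectives, path modalities and arbitrary modalities of arity less than $2^r$ is equivalent to $\Phi_r$ on all countable models.

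**Proof:** Given such a formula, choose $H$ as above. We build a countable model $M^*$ and a map $\rho$ from $M^*$ to $M_H^+$. Start with one state over $v(H,0)$. Whenever a state $x$ has no $i$-class yet, create one. It consists of $x$ and of countably infinitely many new states over each member of $[\rho(x)]_i$. Pull the valuation back along $\rho$.

The graph of $\rho$ is a bisimulation, and the incidence graph between the states and classes of $M^*$ is a tree. There are states over both $v(H,0)$ and $v(H,1)$.

We claim that the extension in $M^*$ of a formula of depth $\delta$ is $\rho^{-1}(X)$ for some $\delta$-blind set $X$. Variables and Boolean connectives are immediate. For path modalities, use their bisimulation invariance and Lemma 5.

For a modality of arity less than $2^r$, take the relation $Z$ from the first part of the proof of Lemma 5. If $\rho(x)\,Z\,\rho(x')$, then some automorphism of the frame of $M^*$ maps $x$ to $x'$ and preserves the $Z$-class over which each state lies. We construct it outwards from $x$ along the tree. At each stage, corresponding classes lie over the same $Z$-classes because $Z$ is a bisimulation. They have countably infinitely many unmatched states over each of these, so their remaining states can be matched bijectively.

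This automorphism preserves the arguments of the modality, and hence also its value. The value is therefore the preimage of a union of $Z$-classes, which proves the claim.

So the given formula does not separate the states over $v(H,0)$ from those over $v(H,1)$. By Lemmas 1 and 3, $\Phi_r$ does. $\square$

### 4.4 Upper Bound

Composing $n$ announcements into one action model gives $|N|^n$ preconditions. However, each agent has at most $2^n$ different views of who posted when. This gives a bound that matches Theorem 1.

**Proposition 1.** For every $N$ and $n$, there is a finite set of bisimulation-invariant modalities of arity less than $|N|\,2^{n+1}$ that, together with the Boolean connectives, expresses every formula of $\mathcal L_{\dagger\blacktriangle}$ of announcement depth at most $n$.

**Proof:** A *$t$-table* is a family $\chi$ of static formulas $\chi_{i,e}$, indexed by $i\in N$ and $e\subseteq\{1,\dots,t\}$. For $u\in N^t$, write $\chi(i,u)$ for $\chi_{i,\mathrm{own}_i(u)}$. A *context* of length $t$ is a sequence $\Gamma=(\chi^0,\dots,\chi^{t-1})$ in which $\chi^\tau$ is a $\tau$-table. For $u\in N^t$, put
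$$\mathrm{pre}_u=\bigwedge_{\tau=1}^{t}\chi^{\tau-1}(u_\tau,\;u_1\cdots u_{\tau-1}).$$
Let $M[\Gamma]$ have the states $(s,u)$ with $M,s\models\mathrm{pre}_u$, the relations (1), and the inherited valuation.

For each $u\in N^t$ we define a modality $\nabla_u$. Its arguments are the entries of a context $\Gamma$ of length $t$ and of one more $t$-table $\chi$. It holds at $s$ iff $(s,u)$ belongs to a stable set of $M[\Gamma]$ all of whose members $(s',u')$ satisfy $M,s'\models\bigvee_i\chi(i,u')$. Its arity is $|N|(2^{t+1}-1)$. It is bisimulation invariant, by the arguments of Lemma 1.

We define static formulas $\psi^\Gamma_u$ such that, for all states $(s,u)$ of $M[\Gamma]$,
$$M[\Gamma],(s,u)\models\psi\quad\text{iff}\quad M,s\models\psi^\Gamma_u .$$
The translation fixes variables and commutes with Boolean connectives. Once $\psi$ has been translated, let $\mathsf k_\psi$ be the $t$-table with entries
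$$(\mathsf k_\psi)_{i,e}=K_i\bigwedge_{u':\,\mathrm{own}_i(u')=e}\big(\mathrm{pre}_{u'}\to\psi^\Gamma_{u'}\big).$$
The remaining clauses are
$$\begin{aligned}
(K_i\psi)^\Gamma_u&=\mathsf k_\psi(i,u),\\
(\blacktriangle\psi)^\Gamma_u&=\nabla_u(\Gamma,\mathsf k_\psi),\\
([\phi\dagger]\psi)^\Gamma_u&=\bigwedge_{i\in N}\Big(\mathsf k_\phi(i,u)\to\psi^{(\Gamma,\mathsf k_\phi)}_{ui}\Big).
\end{aligned}$$
The first is correct by (1). The second is correct because a stable set consists of $\psi$-states iff it consists of states satisfying $\bigvee_iK_i\psi$. The third is correct because $M[\Gamma]^{\phi\dagger}=M[\Gamma,\mathsf k_\phi]$.

Starting from the empty context, a formula of announcement depth at most $n$ only produces contexts of length at most $n$. So the modalities $K_i$ and $\nabla_u$ with $|u|\le n$ suffice. $\square$

Since $\Phi_r$ has announcement depth $r+1$, we obtain the following.

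**Corollary 1.** Let $|N|\ge4$.

1. For $n\ge2$, the least $k$ such that $\mathcal S_k$ expresses all formulas of announcement depth at most $n$ satisfies
$$2^{n-1}\le k<|N|\,2^{n+1}.$$
2. No family of modalities of bounded arity expresses all of $\mathcal L_{\dagger\blacktriangle}$, even together with PDL.
3. For every $n$, formulas of announcement depth at most $n+2+\lceil\log_2|N|\rceil$ are strictly more expressive than those of depth at most $n$.

**Proof:** Item 1 follows from Theorem 1 and Proposition 1, and item 2 from Theorem 2. For item 3, take $r=n+1+\lceil\log_2|N|\rceil$. By Proposition 1, $\mathcal S_{2^r-1}$ expresses all formulas of depth at most $n$. By Theorem 1, it does not express $\Phi_r$. $\square$

Four agents are needed for Theorems 1 and 2. With three agents $\blacktriangle$ is common knowledge, and with fewer it is always false. Pseudo-anonymous announcements are action model updates [1, Proposition 1], and action model logic with common knowledge translates into PDL [4, Section 7.1]. So PDL expresses all of $\mathcal L_{\dagger\blacktriangle}$ when $|N|\le3$.

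## 5 Safe Announcements Alone

The lower bound relies on announcements that split classes. Up to bisimulation, safe announcements only delete states. Write $M|\chi$ for the restriction of $M$ to the $\chi$-states. By [1, Lemma 3],
$$M,s\models[\phi\ddagger]\psi\quad\text{iff}\quad M,s\models\blacktriangle\phi\ \text{ implies }\ M|\blacktriangle\phi,\,s\models\psi.\tag{3}$$

We can therefore imitate relativised common knowledge [5]. Let *relativised safety* $\blacktriangle(\chi,\psi)$ hold at $s$ iff $s$ belongs to a stable set of $M|\chi$ whose members satisfy $\psi$ in $M$.

**Proposition 2.** Epistemic logic with relativised safety expresses every formula of $\mathcal L_{\ddagger\blacktriangle}$.

**Proof:** Define a translation $\psi\mapsto\psi^\chi$ that fixes variables and commutes with Boolean connectives, and put
$$(K_i\psi)^\chi=K_i(\chi\to\psi^\chi),\qquad(\blacktriangle\psi)^\chi=\blacktriangle(\chi,\psi^\chi),\qquad([\phi\ddagger]\psi)^\chi=\chi'\to\psi^{\chi'},$$
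where $\chi'=\blacktriangle(\chi,\phi^\chi)$. By induction and (3), a $\chi$-state satisfies $\psi^\chi$ in $M$ iff it satisfies $\psi$ in $M|\chi$. Now take $\chi=\top$. $\square$

According to [1, Lemma 4 and Corollary 2], the unary modality $\blacktriangle$ is already enough. The argument given there eliminates outermost announcements first. But composing two consecutive announcements puts the precondition of the second, which contains $\blacktriangle$, in the scope of the first. The following example shows that the gap cannot be closed.

**Proposition 3.** If $|N|\ge4$, then $[p\ddagger]\blacktriangle q$ is not equivalent to any formula of $\mathcal L_\blacktriangle$, even on finite models.

**Proof:** For $\ell\ge2$, take the states $x_0,\dots,x_\ell$, $y_0,\dots,y_\ell$, $x^\circ$ and $y^\circ$. Let $p$ be false only at $x^\circ$ and $y^\circ$, and let $q$ be false only at $x_\ell$. Agents other than $a,b,c,d$ have the universal relation. The classes of $a,b,c,d$ with more than one state are:

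- for $a$: $V(p)$ and $\{x^\circ,y^\circ\}$;
- for $b$: $\{x_j,x_{j+1}\}$ and $\{y_j,y_{j+1}\}$ for even $j<\ell$, and $\{x^\circ,y^\circ\}$;
- for $c$: the same pairs for odd $j<\ell$, and $\{x_0,x^\circ\}$ and $\{y_0,y^\circ\}$;
- for $d$: $\{x_1,x^\circ\}$ and $\{y_1,y^\circ\}$.

The set $V(p)$ is stable, so by (3) the announcement restricts the model to $V(p)$. In the restriction, the states $y_j$ form a stable set of $q$-states, by way of $b,c,d$. A stable set that omits $x_\ell$ must be closed under the relations of $b,c,d$, so it contains no $x_j$. Hence $[p\ddagger]\blacktriangle q$ is true at $y_0$ and false at $x_0$.

Now let $T$ be a stable set of the original model. Suppose that $T$ omits a $p$-state, say some $x_j$, the other case being symmetric. At the $p$-states of $T$, the three agents must then be $b,c,d$. So $T$ omits all of $x_0,\dots,x_\ell$. It omits $x^\circ$, because the $c$-class and the $d$-class of $x^\circ$ both leave $T$. It omits $y^\circ$, because the $a$-class and the $b$-class of $y^\circ$ both leave $T$. It then omits $y_0$, and with it all $y_j$. So $T$ is empty.

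If $T$ contains $V(p)$, then it contains both or neither of $x^\circ$ and $y^\circ$. Thus the only stable sets are $\emptyset$, $V(p)$ and the whole model. On this model, every formula $\blacktriangle\psi$ is therefore equivalent to $\bot$, $p$ or $\top$. So every formula of $\mathcal L_\blacktriangle$ is equivalent there to an epistemic formula of no greater modal depth.

Give $x_j,y_j$ the index $j$, and give $x^\circ,y^\circ$ the index $0$. For each agent, the two states of such a pair either share their class, or have mirror-image classes in which indices differ by at most one. By induction on formulas, the two states of a pair of index $j$ agree on all epistemic formulas of depth less than $\ell-j$. So no formula of $\mathcal L_\blacktriangle$ of depth less than $\ell$ separates $x_0$ from $y_0$. Since $\ell$ is arbitrary, the result follows. $\square$

## 6 Discussion

Taken separately, the two kinds of anonymous announcements have small static languages. Pseudo-anonymous announcements need only epistemic logic, and safe announcements need only one further binary modality. Taken together, with at least four agents, they need modalities of unbounded arity. Indeed, $\neg\blacktriangle q$ is equivalent to $[q\ddagger]\bot$ by (3), so $\Phi_r$ can be written in epistemic logic with the two kinds of announcements alone. Unsigned posts divide an agent's information into exponentially many channels, and the safety fixpoint can then take a conjunction over all of them at each level.

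Several questions remain open. With three agents PDL suffices, but we do not know whether finitely many modalities do. For safe announcements alone, Proposition 3 rules out $\blacktriangle$, but it leaves open whether other unary modalities could replace relativised safety. We also do not know whether Theorem 2 holds on finite models.

Finally, our results do not exclude languages that generate modalities of unbounded arity by binders or program constructs stronger than those of PDL. The modalities $\nabla_u$ are simultaneous greatest fixpoints, so the modal $\mu$-calculus is one such language. It would be interesting to know whether a bounded number of fixpoint variables is enough for all of $\mathcal L_{\dagger\blacktriangle}$.
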